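# Mind Change Spectra of Classes of Recursive Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of mind changes needed to identify an indexed family of recursive languages depends on how the languages are indexed. The *spectrum* of a class is the set of these numbers over all its indexings, where $*$ stands for "no finite bound". We determine all spectra, for positive and for complete data. They are $\{0\}$ and the nonempty subsets of $\{1,2,\ldots\}\cup\{*\}$ whose finite members form an interval. Exactly the same sets occur if only indexings with decidable equivalence are admitted, as in Mukouchi's tell-tale theorems. We also explain the possible gap below $*$ for classes that have a one-one indexing with a finite mind change bound in which pairs of definite finite tell-tales are computable exactly where they exist. For such a class, a gap occurs if and only if the indices of the languages having these tell-tales form a hyperhypersimple set.

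## 1. Introduction

In identification in the limit, due to Gold[3], a machine reads examples of a language and revises its guess until the guess is correct. Angluin[1] characterized the indexed families that can be so identified from positive data. Mukouchi[9] studied machines that revise at most $n$ times. He established the hierarchy

$$EX\text{-}TXT_0\subsetneq EX\text{-}TXT_1\subsetneq\cdots\subsetneq EX\text{-}TXT_*$$

and characterized its finite levels by $n$-bounded finite tell-tales, assuming that equivalence of indices is decidable. He also showed that this assumption holds automatically at level $0$.

His conditions are of two kinds. A chain of languages, which forces mind changes, belongs to the class itself. Decidability of equivalence and computability of tell-tales belong to the indexing. This suggests a question: *which levels of the hierarchy can one and the same class occupy as its indexing varies, with or without Mukouchi's assumption?* We call the set of these levels the spectrum of the class.

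The closest earlier results are due to Lange&Zeugmann[7] and Lange[6]. They showed that replacing the given indexing by another hypothesis space can save mind changes, and [7] also gave further tell-tale characterizations. We claim no novelty for the existence of a good and a bad indexing of one class, however far apart. It is also known that finite identification and identification in the limit do not depend on the indexing (see Zeugmann&Lange[12]). Jain, Stephan&Ye[4] studied learning in every admissible hypothesis space under other criteria. For noneffective machines the indexing plays no role, and Luo&Schulte[8] described the optimal bound topologically. To our knowledge, the set of all values taken by a single class has not been studied.

In this paper, we determine these sets completely. No finite value between two finite values can be skipped, and the value $0$ occurs only alone. There is no other restriction. For example:

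- there is a class whose indexings need exactly $3$, $4$ or $5$ mind changes;
- there is a class each of whose indexings has a finite bound, although no bound serves them all;
- there is a class that needs one mind change in some indexings and has no finite bound in the others, with both cases occurring.

Section 2 gives the definitions. Section 3 proves that no finite value is skipped. Section 4 relates the gap below $*$ to definite finite tell-tales and hyperhypersimple sets, and computes the spectra of the classes with which Mukouchi separated the finite levels. Section 5 constructs a class for each admissible set, which completes the classification (Theorem 5.6).

## 2. Preliminaries

Let $N=\{0,1,\ldots\}$, and order $N\cup\{*\}$ with $*$ on top. We write $\langle\ \rangle$ for recursive bijective codings of tuples. A *language* is a nonempty subset of $N$. Two languages *agree below* $s$ if they have the same elements less than $s$.

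**Definition 2.1.** An *indexing* of a class $\mathcal C$ is a family $\Gamma=(L_i)_{i\in D}$ such that $D$ is a nonempty recursively enumerable (r.e.) set, $\mathcal C=\{L_i\mid i\in D\}$, and $w\in L_i$ is decidable uniformly in $w\in N$ and $i\in D$. It has *decidable equivalence* if $L_i=L_j$ is decidable uniformly in $i,j\in D$.

All classes below are assumed to have an indexing. Allowing r.e. index sets is only a convenience. Composition with a recursive map from $N$ onto $D$ gives an indexed family in the usual sense, and changes neither the number of mind changes nor the decidability of equivalence.

A *positive presentation* of $L$ is an infinite sequence listing exactly the elements of $L$. A *complete presentation* lists all numbers, labelled by membership in $L$. **We fix either kind of data; all lemmas and theorems hold for both.** A *sample* of $L$ is a finite initial segment of a presentation of $L$. Whether a sequence is a sample of $L_i$ is decidable.

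**Definition 2.2.** An inference machine is an effective procedure that requests data and produces guesses. It *identifies* $\Gamma$ if, on every presentation of every $L\in\mathcal C$, it produces a last guess, and this guess is a $\Gamma$-index of $L$. An $IM_n$ is a machine that produces at most $n+1$ guesses. Let $mc(\Gamma)$ be the least $n\in N$ such that an $IM_n$ identifies $\Gamma$, and let $mc(\Gamma)=*$ if there is no such $n$.

The guesses of a machine *on* a finite sequence are those produced before it requests a datum beyond that sequence. We fix an effective list $M_0,M_1,\ldots$ of all machines.

**Definition 2.3.** The *spectrum* and the *decidable spectrum* of $\mathcal C$ are

$$Sp(\mathcal C)=\{mc(\Gamma)\mid \Gamma\text{ is an indexing of }\mathcal C\},$$

$$Sp_d(\mathcal C)=\{mc(\Gamma)\mid \Gamma\text{ is an indexing of }\mathcal C\text{ with decidable equivalence}\}.$$

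By Theorems 3.5 and 4.1 of Mukouchi[9], $Sp_d(\mathcal C)$ records, for each indexing satisfying his assumption, the least $n$ for which $n$-bounded finite tell-tales (pairs of them, for complete data) are recurrently constructible. Our proofs do not use this description.

**Definition 2.4.** Let $\Gamma,\Delta$ be indexings of $\mathcal C$, and let $\mathcal X\subseteq\mathcal C$. We write "$\Gamma\le\Delta$ on $\mathcal X$" if some partial recursive function maps every $\Gamma$-index of a language in $\mathcal X$ to a $\Delta$-index of that language. "Off $\mathcal X$" means "on $\mathcal C-\mathcal X$", and we omit "on $\mathcal C$".

For fixed $\mathcal X$ this relation is transitive. We often build a machine by *translating the guesses* of a machine $M$. The new machine keeps reading data and simulating $M$. In parallel it runs a translation procedure on the latest guess of $M$, and it abandons that computation when $M$ guesses again.

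**Lemma 2.1.** *(1) If $\Gamma\le\Delta$, then $mc(\Delta)\le mc(\Gamma)$.*

*(2) Every indexing $\Gamma$ has a one-one subindexing $\Gamma^-$ of the same class, and $mc(\Gamma^-)\ge mc(\Gamma)$. Equality holds if $\Gamma$ has decidable equivalence.*

**Proof:** For (1), translate the guesses. For (2), enumerate the index set without repetition, and keep an index if its language differs from the languages of all earlier indices. This is an r.e. condition. Clearly $\Gamma^-\le\Gamma$. If equivalence is decidable, then also $\Gamma\le\Gamma^-$. ∎

In particular, $\emptyset\ne Sp_d(\mathcal C)\subseteq Sp(\mathcal C)$.

We need two classical results, both of which can be found in Soare[11, Chapter X]. A coinfinite r.e. set $A$ is *hyperhypersimple* if there is no uniformly r.e. sequence of pairwise disjoint finite sets all of which meet $N-A$. It is *maximal* if every r.e. set contains either finitely many or all but finitely many elements of $N-A$.

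**Theorem 2.2 (Friedberg[2]).** *There is a maximal set.*

**Theorem 2.3 (Lachlan[5]).** *If $A$ is hyperhypersimple and $W$ is r.e., then $A\cup(N-W)$ is r.e.*

## 3. Intermediate Numbers of Mind Changes

We shall pass from one indexing to another in steps, each of which costs at most one mind change.

**Definition 3.1.** A subclass $\mathcal O\subseteq\mathcal C$ is *observable* if there is an r.e. set $E$ of finite sequences such that $\mathcal O$ consists of the languages in $\mathcal C$ that have a sample in $E$.

In any indexing $\Gamma$, the indices of the members of an observable $\mathcal O$ form an r.e. set. We denote the corresponding subfamily, which may be empty, by $\Gamma|\mathcal O$.

**Lemma 3.1.** *Let $\mathcal O$ be observable and let $mc(\Gamma)$ be finite. If $\Gamma\le\Delta$ on $\mathcal O$ and $\Gamma\le\Delta$ off $\mathcal O$, then $mc(\Delta)\le mc(\Gamma)+1$.*

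**Proof:** Let $p$ be a translation off $\mathcal O$, let $q$ be a translation on $\mathcal O$, and let $M$ be an optimal machine for $\Gamma$. Translate the guesses of $M$ by $p$ until a member of $E$ is found all of whose data have appeared. From then on translate by $q$, beginning with the latest guess of $M$, if there is one.

The switch takes place if and only if the presented language is in $\mathcal O$. Hence the last guess of $M$ is finally translated correctly. Each guess of $M$ causes at most one output, except that the guess which is latest at the switch may cause two. ∎

Now let $B$ be an $IM_b$ that identifies an indexing $\Delta$ of $\mathcal C$. As in the proof of Mukouchi[9, Lemma 3.3], we grade samples by the number of guesses they cause.

**Definition 3.2.** An *$m$-witness* is a finite sequence $\sigma$ on which $B$ produces at least $m+1$ guesses. We denote the $(m+1)$-st of them by $g_m(\sigma)$. Let $\mathcal O_m$ be the subclass of languages having an $m$-witness as a sample.

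These subclasses are observable, and

$$\mathcal C=\mathcal O_0\supseteq\mathcal O_1\supseteq\cdots\supseteq\mathcal O_{b+1}=\emptyset .$$

**Lemma 3.2.** *If an $m$-witness $\sigma$ is a sample of $L\in\mathcal C-\mathcal O_{m+1}$, then $g_m(\sigma)$ is a $\Delta$-index of $L$. Consequently, $\Gamma\le\Delta$ on $\mathcal O_m-\mathcal O_{m+1}$ for every indexing $\Gamma$ of $\mathcal C$.*

**Proof:** Extend $\sigma$ to a presentation of $L$. Since $L\notin\mathcal O_{m+1}$, the guess $g_m(\sigma)$ is the last guess of $B$ on this presentation, and so it is correct. To translate a $\Gamma$-index, search for an $m$-witness $\sigma$ among the samples of its language and output $g_m(\sigma)$. ∎

The next proposition is known (see [12]). We include its short proof.

**Proposition 3.3.** *If $0\in Sp(\mathcal C)$, then $Sp(\mathcal C)=\{0\}$.*

**Proof:** Take $\Delta$ and $B$ with $b=0$, and let $\Gamma$ be any indexing. Given a $\Delta$-index, find a $0$-witness $\sigma$ among the samples of its language. Then find a $\Gamma$-index of a language with sample $\sigma$. By Lemma 3.2 the two languages are equal. Hence $\Delta\le\Gamma$, and $mc(\Gamma)=0$. ∎

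**Definition 3.3.** A *bridge* from $\Gamma$ to $\Delta$ is a sequence $\Theta_0,\ldots,\Theta_b$ of indexings of $\mathcal C$ such that

1. $\Gamma\le\Theta_0$ and $\Theta_b\le\Delta$, and
2. for each $m<b$, $\Theta_m\le\Theta_{m+1}$ on $\mathcal O_{m+1}$, and $\Theta_m\le\Theta_{m+1}$ off $\mathcal O_{m+1}$.

**Lemma 3.4.** *For every indexing $\Gamma$ of $\mathcal C$, there is a bridge from $\Gamma$ to $\Delta$.*

**Proof:** Let $\Theta_m$ be the disjoint union of $\Delta$ and $\Gamma|\mathcal O_m$. Then $\Gamma\le\Theta_0$. By Lemma 3.2, $\Theta_m\le\Delta$ off $\mathcal O_{m+1}$. For $m=b$ this gives $\Theta_b\le\Delta$, and for $m<b$ it gives $\Theta_m\le\Theta_{m+1}$ off $\mathcal O_{m+1}$. On $\mathcal O_{m+1}$, the identity translates $\Theta_m$ into $\Theta_{m+1}$. ∎

A disjoint union need not preserve decidable equivalence. To keep Mukouchi's assumption, we redirect each $\Delta$-index to a $\Gamma$-index as soon as its language is seen to be in $\mathcal O_m$.

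**Lemma 3.5.** *If $\Gamma=(L_i)$ and $\Delta=(H_j)$ are one-one, then there is a bridge from $\Gamma$ to $\Delta$ all of whose members have decidable equivalence.*

**Proof:** Fix $m\le b$. For each $\Delta$-index $j$ we define a language $K_j$. Search for an $m$-witness $\sigma$ that is a sample of $H_j$. If there is none, let $K_j=H_j$. If $\sigma$ is found at step $s$, choose a sample $\tau$ of $H_j$ as follows.

(i) If $g_m(\sigma)=j$, let $\tau=\sigma$.

(ii) Otherwise $H_j\in\mathcal O_{m+1}$, by Lemma 3.2 and because $\Delta$ is one-one. Find an $(m+1)$-witness $\tau$ that is a sample of $H_j$.

Next find a $\Gamma$-index $u(j)$ such that $L_{u(j)}$ has the sample $\tau$ and agrees with $H_j$ below $s$. One exists because $H_j\in\mathcal C$. Let $K_j=L_{u(j)}$.

To decide whether $w\in K_j$, run the search for $\sigma$ for $w$ steps. If it has succeeded, compute $u(j)$ and consult $L_{u(j)}$. Otherwise consult $H_j$. Thus the $K_j$ are uniformly recursive. By construction,

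$$K_j\in\mathcal O_m\iff H_j\in\mathcal O_m\iff u(j)\text{ is defined}.$$

Moreover,

$$K_j\notin\mathcal O_{m+1}\ \Longrightarrow\ K_j=H_j. \tag{$\dagger$}$$

This is clear if $u(j)$ is undefined. If $u(j)$ is defined and $K_j\notin\mathcal O_{m+1}$, then case (i) occurred. So $\sigma$ is a sample of $K_j$, and Lemma 3.2 gives $K_j=H_{g_m(\sigma)}=H_j$.

Let $\Theta_m$ be the disjoint union of $(K_j)$ and $\Gamma|\mathcal O_m$. It is an indexing of $\mathcal C$ with the following properties:

(a) $\Theta_m\le\Gamma$ on $\mathcal O_m$ by means of $u$, and $\Gamma\le\Theta_m$ on $\mathcal O_m$;

(b) $\Delta\le\Theta_m$ off $\mathcal O_m$;

(c) $\Theta_m\le\Delta$ off $\mathcal O_{m+1}$, by $(\dagger)$ and Lemma 3.2.

Hence $\Gamma\le\Theta_0$ and $\Theta_b\le\Delta$. For $m<b$ we have $\Theta_m\le\Gamma\le\Theta_{m+1}$ on $\mathcal O_{m+1}$, and $\Theta_m\le\Delta\le\Theta_{m+1}$ off $\mathcal O_{m+1}$. So the sequence is a bridge.

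Finally, a language outside $\mathcal O_m$ has only one $\Theta_m$-index. Given two distinct $\Theta_m$-indices, search in parallel for a number on which their languages differ, and for witnesses that both languages are in $\mathcal O_m$. One search succeeds. If the second succeeds, translate both indices into the one-one indexing $\Gamma$ by (a) and compare the results. This decides equivalence. ∎

**Theorem 3.6.** *Let $a<c<b$ be natural numbers. If $a,b\in Sp(\mathcal C)$, then $c\in Sp(\mathcal C)$. The same holds for $Sp_d(\mathcal C)$.*

**Proof:** Let $mc(\Gamma)=a$ and $mc(\Delta)=b$. For $Sp$, take the bridge of Lemma 3.4. For $Sp_d$, make $\Gamma$ and $\Delta$ one-one by Lemma 2.1(2) and take the bridge of Lemma 3.5. In either case $mc(\Theta_0)\le a$ and $mc(\Theta_b)\ge b$. Let $m$ be least with $mc(\Theta_m)\ge c$. Then $m>0$, and Lemma 3.1 gives $mc(\Theta_m)\le mc(\Theta_{m-1})+1\le c$. ∎

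## 4. Spectra and Definite Finite Tell-Tales

Theorem 3.6 says nothing about the values between a natural number and $*$. In this section we study them under an effectiveness assumption on tell-tales.

**Definition 4.1 (Mukouchi[9]).** A language $L$ is *consistent* with a pair $(T,F)$ if $T\subseteq L$ and $F\cap L=\emptyset$. A pair of finite sets is a *pair of definite finite tell-tales* ($PFT_0$) of $L\in\mathcal C$ if $L$ is the only member of $\mathcal C$ consistent with it.

**Definition 4.2.** For $\Gamma=(L_i)_{i\in N}$, let $I(\Gamma)$ be the set of $i$ such that $L_i$ has a $PFT_0$. We call $\Gamma$ *tame* if

1. $\Gamma$ is one-one and $mc(\Gamma)$ is finite, and
2. some effective procedure halts exactly on the inputs $i\in I(\Gamma)$, and then outputs a $PFT_0$ of $L_i$.

Here we use pairs for both kinds of data. If $\Gamma$ is tame, then $I(\Gamma)$ is r.e. The next lemma adapts a familiar device for separating hypothesis spaces (cf. [6, 7]): an index is spoiled after a machine has guessed it.

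**Lemma 4.1.** *Let $\Gamma=(L_i)_{i\in N}$ be a tame indexing of $\mathcal C$. Let $F_0,F_1,\ldots$ be uniformly r.e. finite sets, and put $r(i)=\min(N-F_i)$. Then $\mathcal C$ has an indexing $\Delta$ with decidable equivalence in which $\langle i,r(i)\rangle$ is an index of $L_i$ for every $i$, and is its only index if $i\notin I(\Gamma)$.*

**Proof:** We first show that for all $i$ and $s$, some language with a $PFT_0$ agrees with $L_i$ below $s$. Define the subclasses $\mathcal O_m$ from an optimal machine for $\Gamma$. Among the members of $\mathcal C$ that agree with $L_i$ below $s$, choose $L\in\mathcal O_m$ with $m$ as large as possible. Let $\sigma$ be an $m$-witness that is a sample of $L$. Any member of $\mathcal C$ that agrees with $L_i$ below $s$ and has the sample $\sigma$ lies outside $\mathcal O_{m+1}$, and so equals $L$ by Lemma 3.2. These finitely many conditions form a $PFT_0$ of $L$.

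Hence we can find by search an index $j(i,s)\in I(\Gamma)$ whose language agrees with $L_i$ below $s$. On the r.e. index set $\{\langle i,r\rangle\mid r\le r(i)\}$, define $\Delta$ by

$$H_{\langle i,r\rangle}=\begin{cases}L_{j(i,s)},&\text{if $r$ enters $F_i$ at step $s$},\\ L_i,&\text{if }r\notin F_i.\end{cases}$$

Membership of $w$ is decided by first enumerating $F_i$ for $w$ steps, as in Lemma 3.5. We have $H_{\langle i,r(i)\rangle}=L_i$, and every other index denotes a language with a $PFT_0$. So a language without a $PFT_0$ has exactly one index.

It follows that the languages of two distinct indices are equal if and only if both are consistent with the computed $PFT_0$ of some $L_j$, $j\in I(\Gamma)$. Equality is therefore r.e. Since inequality is also r.e., equivalence is decidable. ∎

**Theorem 4.2.** *Let $\Gamma$ be a tame indexing of $\mathcal C$, and put $a=mc(\Gamma)$ and $I=I(\Gamma)$.*

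1. *If $I$ is cofinite, then $a$ is the largest element of $Sp(\mathcal C)$.*
2. *If $I$ is hyperhypersimple, then $*\in Sp_d(\mathcal C)$, and every finite element of $Sp(\mathcal C)$ is at most $2a+1$.*
3. *Otherwise, $\{a,a+1,\ldots\}\cup\{*\}\subseteq Sp_d(\mathcal C)$.*

**Proof:** Let $M$ be an $IM_a$ that identifies $\Gamma$. Let $\pi_i$ be a presentation of $L_i$ computable uniformly in $i$. For any indexing $\Delta$ of $\mathcal C$, there is a partial recursive function $q$ with domain $I$ such that $q(i)$ is a $\Delta$-index of $L_i$. Indeed, it suffices to search for an index whose language is consistent with the $PFT_0$ of $L_i$.

(1) Extending $q$ by a finite table gives $\Gamma\le\Delta$ for every $\Delta$. Hence $mc(\Delta)\le a$.

Next we show that $*\in Sp_d(\mathcal C)$ whenever $I$ is coinfinite. Let $F_i$ be the set of $r$ such that, for some $e\le i$, the number $\langle i,r\rangle$ is among the first $i+1$ guesses of $M_e$ on $\pi_i$. Take $\Delta$ from Lemma 4.1. Suppose $M_e$ is an $IM_n$ that identifies $\Delta$, and choose $i\notin I$ with $i\ge e,n$. The last guess of $M_e$ on $\pi_i$ must be $\langle i,r(i)\rangle$. Then $r(i)\in F_i$, a contradiction.

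(2) Let $\Delta$ be identified by an $IM_b$, and define $\mathcal O_m$ and $g_m$ from this machine. The sets $W_m=\{i\mid L_i\in\mathcal O_m\}$, $m\le b+1$, are r.e. By Theorem 2.3, so are the finitely many sets $V_m=I\cup(N-W_m)$.

Define $p(i)$ as follows. Search for $m\le b$ with $i\in W_m\cap V_{m+1}$, find an $m$-witness $\sigma$ that is a sample of $L_i$, and output $g_m(\sigma)$. If $i\notin I$, the search finds the $m$ with $L_i\in\mathcal O_m-\mathcal O_{m+1}$. So $p(i)$ is then a $\Delta$-index of $L_i$, by Lemma 3.2.

Translate each guess $i$ of $M$ by running $p(i)$ and $q(i)$ in parallel. Output $p(i)$ if it converges first, and output $q(i)$ if and when it converges. The final translation is correct whether or not $i\in I$. There are at most $2(a+1)$ outputs, so $mc(\Delta)\le 2a+1$.

(3) There are uniformly r.e., pairwise disjoint sets $Y_0,Y_1,\ldots$, each of which meets $N-I$. Fix $k\ge1$. Let $F_i$ be the set of $r$ such that, for some $e$ with $i\in Y_e$, the number $\langle i,r\rangle$ is among the first $k$ guesses of $M_e$ on $\pi_i$. By disjointness $|F_i|\le k$, so $r(i)\le k$. Take $\Delta$ from Lemma 4.1.

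If $M_e$ identifies $\Delta$, choose $i\in Y_e-I$. The last guess of $M_e$ on $\pi_i$ is $\langle i,r(i)\rangle$, which is not among its first $k$ guesses. Hence $mc(\Delta)\ge k$.

On the other hand, translate each guess $i$ of $M$ into $\langle i,0\rangle,\langle i,1\rangle,\ldots$, passing from $r$ to $r+1$ when $r$ is found in $F_i$. This identifies $\Delta$ with at most $(a+1)(k+1)$ guesses. Thus $Sp_d(\mathcal C)$ contains $a$ and arbitrarily large natural numbers, and Theorem 3.6 applies. ∎

Theorems 3.6 and 4.2 give the following criterion for a gap.

**Corollary 4.3.** *Let $\Gamma$ be a tame indexing of $\mathcal C$. Then $Sp(\mathcal C)$ fails to be an interval of $N\cup\{*\}$ if and only if $I(\Gamma)$ is hyperhypersimple. The same holds for $Sp_d(\mathcal C)$.*

**Example 4.1.** Fix $n\ge1$ and consider positive data. For a nonempty set $Q$ of at most $n+1$ primes, let $L_Q$ be the set of multiples of members of $Q$. Mukouchi[9, Example 3.2] showed that the natural one-one indexing $\Gamma$ of these languages has $mc(\Gamma)=n$. His lower bound uses only a chain of $n+1$ languages, so it holds in every indexing.

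If $|Q|=n+1$, then $(Q,\emptyset)$ is a $PFT_0$ of $L_Q$. If $|Q|\le n$, there is none, because $L_{Q\cup\{q\}}$ agrees with $L_Q$ below $q$ for every prime $q$. So $\Gamma$ is tame, and $I(\Gamma)$ is recursive and coinfinite. By Theorem 4.2(3), both spectra equal

$$\{n,n+1,n+2,\ldots\}\cup\{*\}.$$

In particular, the single class with $n=1$, suitably indexed with decidable equivalence, lies properly on any prescribed level of the hierarchy above $0$.

## 5. Classes with a Prescribed Spectrum

In this section, languages are graphs $\{\langle y,f(y)\rangle\mid y\in N\}$ of total functions, and we write a function as its sequence of values. Either kind of presentation can be effectively converted into this sequence, and conversely. Hence the two kinds of data give the same spectra, and we let the machines $M_e$ read $f(0),f(1),\ldots$ in order.

*Block $x$* of a class consists of its members with $f(0)=x$. In any indexing we can use Gold's identification by enumeration: read $f(0)$, guess the first consistent index, and repeat the search whenever the guess is refuted. So every class in this section is identifiable in the limit. On a block with at most $k+1$ members, this method produces at most $k+1$ guesses.

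Let $\mathcal C\oplus\mathcal D$ be the class obtained by replacing the first value $x$ by $2x$ in the members of $\mathcal C$ and by $2x+1$ in those of $\mathcal D$, and taking the union.

**Lemma 5.1.** *$Sp(\mathcal C\oplus\mathcal D)=\{\max(c,d)\mid c\in Sp(\mathcal C),\ d\in Sp(\mathcal D)\}$, and likewise for $Sp_d$.*

**Proof:** An indexing of the sum splits effectively, by the parity of the first value, into indexings of the summands. Conversely, any two indexings of the summands can be joined. Equivalence is decidable in the whole if and only if it is decidable in both parts. A machine learns the relevant part from its first datum, so the optimal bound for the whole is the larger of the two optimal bounds. ∎

**Lemma 5.2.** *For each $a\in N\cup\{*\}$, there is a class with $Sp=Sp_d=\{a\}$.*

**Proof:** Let $a\in N$. Put $f_0=e0^\infty$ into block $e$. For $r=1,\ldots,a$ in turn, search for a nonempty initial segment $\sigma_r$ of one of $f_0,\ldots,f_{r-1}$ on which $M_e$ produces at least $r$ guesses. If it is found, add $f_r=\sigma_r r^\infty$ to the block and continue. The pairs $\langle e,r\rangle$ for which $f_r$ is added give an indexing. Blocks have at most $a+1$ members, so every indexing has $mc\le a$.

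Suppose $M_e$ identifies some indexing of this class. It produces at least one guess on $f_0$. If $\sigma_r$ is found, then $f_r$ and an earlier function are distinct extensions of $\sigma_r$. The $r$-th guess on $\sigma_r$ cannot be the last on both, so $M_e$ produces at least $r+1$ guesses on one of them. By induction all searches succeed, and $M_e$ produces at least $a+1$ guesses on some member. Hence every indexing has $mc=a$.

For $*$, carry out the construction for $M_e$ and the parameter $a$ in block $\langle e,a\rangle$, for all $e,a\in N$. ∎

The remaining classes have a common form.

**Definition 5.1.** Let $z_x=x0^\infty$ and $z_{x,t}=x0^t1^\infty$. For an r.e. set $T\subseteq N\times N$, let

$$\mathcal C(T)=\{z_x\mid x\in N\}\cup\{z_{x,t}\mid (x,t)\in T\}.$$

We call its members $z_{x,t}$ *branches*. Its *standard indexing* is the one-one indexing by the numbers $x$ and the pairs $(x,t)\in T$.

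In any indexing of $\mathcal C(T)$, a machine can output a surely correct index in either of the following situations.

(A) It has seen a nonzero value at a positive argument.

(B) It knows an $s$ such that $t<s$ for all branches $z_{x,t}$ of the presented block.

In (A) the data already determine the function. In (B) the values up to argument $s$ do so. Any index consistent with these values is correct. By (A), two guesses suffice on block $x$ whenever an index of $z_x$ is available. In particular, the standard indexing has $mc\le1$.

**Lemma 5.3.** *There are uniformly r.e. sets $T_k$ $(k\ge1)$ such that $\mathcal C(T_k)$ has at most $k$ branches in each block and has $Sp=Sp_d=\{1,\ldots,k\}$.*

**Proof:** Let $F_x$ be the set of $r$ such that $\langle x,r\rangle$ is among the first $k$ guesses of $M_x$ on $z_x$. Let $(x,s)\in T_k$ if some number enters $F_x$ at step $s$. Let the index $\langle x,r\rangle$ denote $z_{x,s}$ if $r$ enters $F_x$ at step $s$, and $z_x$ if $r\notin F_x$. The value at $y$ is computed by enumerating $F_x$ for $y$ steps, so this is an indexing $\Delta_k$ of $\mathcal C(T_k)$.

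None of the first $k$ guesses of $M_x$ on $z_x$ is a $\Delta_k$-index of $z_x$. Hence $mc(\Delta_k^-)\ge mc(\Delta_k)\ge k$. Blocks have at most $k+1$ members, so every indexing has $mc\le k$. By Proposition 3.3, the value $0$ does not occur, and the standard indexing has $mc=1$. Now apply Theorem 3.6. ∎

For the next class, we admit a branch only after certain competing indexings have committed themselves against it. Delays of this kind go back to Selivanov's construction[10] of a family that is not effectively discrete but has only one computable numbering up to equivalence. Here each indexing is allowed to escape, but only in blocks of bounded size.

**Lemma 5.4.** *There is a class with $Sp=Sp_d=\{1,2,3,\ldots\}$.*

**Proof:** Let $\psi_0,\psi_1,\ldots$ be an effective list of the binary partial recursive functions. Let $h_j(x)$ be the first $i$ found by searching for $\psi_j(i,0)=x$. Regard each $x$ as the code of a tuple $(k,D,n,e)$, where $k\ge1$, $D\subseteq\{0,\ldots,k-1\}$ and $n,e\in N$. Write $D(x)$ for the second component.

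Call $j$ *good* if, for all $x$ and $y$,

$$j\in D(x)\ \Longrightarrow\ \psi_j(h_j(x),y)\text{ is defined and equals }z_x(y).$$

Let $\ell(j,s)$ be the largest $v\le s$ such that this is verified within $s$ steps for all $x,y<v$. The function $\ell$ is recursive and nondecreasing in $s$. It is unbounded in $s$ if and only if $j$ is good.

Say that $x=(k,D,n,e)$ is *closed at* $s$ if $\ell(j,s)\ge n$ for some $j<k$ with $j\notin D$. Once closed, $x$ remains closed. Put $(x,t)$ into $T$ if there is an $s>t$ such that

(i) $x$ is not closed at $s$,

(ii) $(e,t)$ is enumerated into $T_k$ within $s$ steps, and

(iii) for every $j\in D$, the computation of $\psi_j(h_j(x),t+1)$ yields $0$ within $s$ steps.

The set $T$ is r.e. We show that $\mathcal C(T)$ is as required.

*Every indexing has a finite bound.* We may assume that the indexing is $i\mapsto\psi_j(i,\cdot)$ for a total $\psi_j$. If $j\in D(x)$, then $h_j(x)$ is defined and denotes a member of block $x$. By (iii) it denotes no branch $z_{x,t}$, since $z_{x,t}(t+1)=1$. So it denotes $z_x$. Thus $j$ is good.

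After reading $x=(k,D,n,e)$, a machine proceeds as follows.

- If $k\le j$, it uses identification by enumeration. By (ii), it produces at most $j+1$ guesses.
- If $j\in D$, it guesses $h_j(x)$ and revises at most once, by (A).
- If $j<k$ and $j\notin D$, it finds an $s$ at which $x$ is closed. There is one because $j$ is good. By (i), all branches of the block have $t<s$, and one guess suffices by (B).

So the indexing has $mc\le\max(j,1)$.

*There is no common bound.* Fix $k\ge 1$. Let $D$ be the set of good $j<k$, and let $n$ exceed all values $\ell(j,s)$ with $j<k$ and $j\notin D$. The codes $x_e=(k,D,n,e)$ are never closed, and for each $e$ and $t$, condition (iii) holds for all large $s$. Hence $(x_e,t)\in T$ if and only if $(e,t)\in T_k$.

The blocks $x_e$, $e\in N$, therefore form a copy of $\mathcal C(T_k)$. Index them as in $\Delta_k$, and index the other blocks in the standard way. A machine for the resulting indexing yields one for $\Delta_k$ with the same bound. So this indexing has $mc\ge k$, and so does its one-one subindexing.

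Thus $Sp_d$ contains arbitrarily large natural numbers, and $*\notin Sp$. By Proposition 3.3, $0\notin Sp$ and the standard indexing has $mc=1$. Theorem 3.6 completes the proof. ∎

**Lemma 5.5.** *There is a class with $Sp=Sp_d=\{1,*\}$.*

**Proof:** Let $A$ be a maximal set, and let $A_t$ be its part enumerated within $t$ steps. Put

$$T=\{(x,t)\mid x\notin A_t\}.$$

As $T$ is recursive and infinite, we may take $N$ as the index set of the standard indexing of $\mathcal C(T)$. A branch $z_{x,t}$ is determined by its values up to $t+1$. If $x\in A_s$, then $z_x$ is determined by its values up to $s$. If $x\notin A$, then every $z_{x,t}$ is in the class, so $z_x$ has no $PFT_0$.

Hence the standard indexing is tame, and infinitely many of its members have no $PFT_0$. By Theorem 4.2, $*\in Sp_d$. By Proposition 3.3, $0\notin Sp$, and so $1\in Sp_d$.

Now suppose an $IM_b$ $M$ identifies an indexing $\Delta$. We show that $mc(\Delta)\le1$. Let $W_r$ be the r.e. set of $x$ such that $M$ produces at least $r$ guesses on $z_x$. Since $W_1=N$ and $W_{b+2}=\emptyset$, there is a largest $r\ge1$ with $W_r-A$ infinite. By maximality of $A$, the machine $M$ produces exactly $r$ guesses on $z_x$ for all but finitely many $x\notin A$. Take its $r$-th guess, and correct the exceptions by a finite table. This gives a partial recursive function $p$ such that $p(x)$ is a $\Delta$-index of $z_x$ for every $x\notin A$.

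The new machine reads $x$, runs $p(x)$, and outputs the value if it appears. In parallel it reads further data and enumerates $A$. As soon as it sees a nonzero value at a positive argument or finds $x\in A$, it abandons $p$. It then outputs a correct index by (A) or (B), and stops.

If neither event ever occurs, the presented function is $z_x$ with $x\notin A$, and the only guess $p(x)$ is correct. In every case there are at most two guesses. ∎

We can now state the classification.

**Theorem 5.6.** *For either kind of data and any $S\subseteq N\cup\{*\}$, the following are equivalent.*

1. *$S=Sp(\mathcal C)$ for some class $\mathcal C$.*
2. *$S=Sp_d(\mathcal C)$ for some class $\mathcal C$.*
3. *Either $S=\{0\}$, or $S$ is nonempty, $0\notin S$, and $S\cap N$ is an interval, possibly empty or infinite.*

*Moreover, each such $S$ is both the spectrum and the decidable spectrum, for both kinds of data, of a single class that is identifiable in the limit from positive data.*

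**Proof:** Each of (1) and (2) implies (3), by Lemma 2.1, Proposition 3.3 and Theorem 3.6.

Conversely, Lemma 5.2 realizes all singletons. Let $1\le a\le b$ be natural numbers. By Lemma 5.1, the sum of the class for $\{a\}$ with $\mathcal C(T_b)$ realizes $\{a,\ldots,b\}$. Its sum with the class of Lemma 5.4 realizes $\{a,a+1,\ldots\}$. A further sum with the class of Lemma 5.5 adds exactly $*$ to either set. These are all the sets in (3).

All the classes used consist of graphs of total functions, which gives the last assertion. ∎

## 6. Concluding Remarks

We have determined which sets of levels of the mind change hierarchy one class can occupy. Mukouchi's assumption of decidable equivalence does not change the list of possible sets. For classes with a tame indexing, his definite finite tell-tales, which characterize the lowest level, also decide whether there is a gap below the highest.

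Two questions are left open. We have not shown that $Sp(\mathcal C)=Sp_d(\mathcal C)$ for each individual class. Nor have we determined which pairs of different spectra one class can have for positive and for complete data.
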